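# Learning k Horn Clauses: A Classification of Finite Background Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine over which finite background knowledge programs of $k$ function-free Horn clauses can be learnt. For one clause the answer was known: the background must have *few subpowers*. We show that programs are governed by a second invariant, the set of primes modulo which the background can count. Given few subpowers, programs of $k\ge 3$ clauses are PAC-learnable exactly when there is at most one such prime. They are robustly learnable in time $2^{n^{1-\Omega(1)}}$ exactly when there is none. With membership queries they are always learnable. The algorithms are unconditional, and the matching negative results rest on cryptographic assumptions. The main tool is a structure theorem: with few subpowers, every clause, however long, is equivalent to a system of modular equations of bounded degree.

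## 1 INTRODUCTION AND MOTIVATION

In Inductive Logic Programming (ILP), a learner receives examples and background knowledge, and must generalise as well as some Horn clause program does. The basic class is $k$-HORN, the programs of $k$ function-free non recursive clauses. Jappy, Nock and Gascuel (Jappy et al., 1996) proved that neither this class nor its determinate and local fragments can be robustly learnt by themselves unless RP = NP. They also raised the question of its PAC-learnability. Their reduction builds the background knowledge from an instance of a hard problem, as do the known negative PAC results for unrestricted clauses (Kietz and Džeroski, 1994), (ten Cate et al., 2024). Such results do not say what can be learnt over a *given* background.

For a single clause, that question has been answered. One fixes a finite background and lets the arity $n$ of the target predicate grow. Successive algorithms (Dalmau, 1999), (Dalmau and Jeavons, 2003) led to the theorem that one clause is learnable whenever the background has few subpowers (Idziak et al., 2010). Chen and Valeriote (Chen and Valeriote, 2019), using (Barto, 2018), proved all other cases cryptographically hard.

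These algorithms close the positive examples under operations which preserve the target. A union of clauses is generally not preserved by those operations, so the method does not extend to programs. For several clauses we know only of special cases, such as $k$-term DNF (Pitt and Valiant, 1988) and disjunctions of equations modulo one prime (Blum et al., 1993).

In this paper we classify all finite backgrounds, for programs, in three learning models.

| Background | Example | Robust, in time $2^{n^{1-\Omega(1)}}$ | PAC | PAC with membership queries |
|---|---|---|---|---|
| few subpowers, no prime | a linear order | yes | yes | yes |
| few subpowers, one prime | addition in $\mathbb Z_4$ | no | yes | yes |
| few subpowers, several primes | addition in $\mathbb Z_6$ | no | no, if $k\ge3$ | yes |
| all others | the table of AND | no | no | no |

Each positive entry is unconditional and holds for every constant $k$. The negative entries hold under the assumptions of section 2.2.

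Two algebraic results carry the classification. Theorem 1 describes clauses by equations of bounded degree, and extends the theorem of Baker and Pixley (Baker and Pixley, 1975) from near-unanimity backgrounds to all those with few subpowers. Lemma 5 shows that tests on boundedly many examples at a time certify that a generalisation stays inside a union of clauses.

Section 2 fixes the setting and section 3 proves the structure theorem. Section 4 treats the three models in turn, and section 5 states what remains open.

## 2 FORMAL PRELIMINARIES

We define the concept classes, then the learning models, and then the two invariants of a background.

### 2.1 Horn Clauses over a Fixed Background

A *background* $\mathcal B$ is a finite set of ground facts over a finite set $A$ of constants. A clause has the form
$$goal(t_1,\dots,t_n)\leftarrow L_1,\dots,L_r,$$
where all terms are variables or constants and the $L_i$ use predicates of $\mathcal B$. It covers $a\in A^n$ if some substitution sends its head to $goal(a)$ and its body into $\mathcal B$. A relation is *definable* if it is empty or is the set covered by one clause. The class $k$-HORN$(\mathcal B)$ consists of the unions of $k$ definable relations. Throughout, *bounded* means bounded in terms of $\mathcal B$ and $k$.

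We regard $A$ as an algebra. Its operations are all the $t:A^r\to A$ which preserve each predicate of $\mathcal B$ and are idempotent, that is, $t(x,\dots,x)=x$. They act coordinatewise on $A^n$. The definable relations are exactly the subalgebras of the powers $A^n$ (Geiger, 1968). We write $\langle X\rangle$ for the subalgebra generated by $X$. By idempotence, a coordinate which is constant on $X$ is constant on $\langle X\rangle$.

### 2.2 PAC and Robust Learning

A *PAC learner* receives examples from an arbitrary distribution, labelled by the target. With probability $1-\delta$ it returns a hypothesis of error at most $\epsilon$, in time polynomial in $n$, $1/\epsilon$, $1/\delta$ and the size of the target. With *membership queries*, it may also ask for the label of any tuple. Hypotheses may be arbitrary efficiently evaluable functions. Some such freedom is needed, since even $k$-term DNF is not learnable by itself unless RP = NP (Pitt and Valiant, 1988).

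A *robust learner* receives examples from an arbitrary distribution on $A^n\times\{0,1\}$. It must come within $\epsilon$ of the least error of any member of the class. We call it *subexponential* if there is a $\gamma>0$ such that, for all fixed $\epsilon$ and $\delta$, learning and evaluation take time $2^{O(n^{1-\gamma})}$.

Our negative results use three assumptions.

**(H1)** Boolean formulas are not PAC-learnable with membership queries. This holds if factoring Blum integers is intractable (Angluin and Kharitonov, 1995).

**(H2)** *Learning with errors* (Regev, 2009). Let $2\le q(\lambda)\le\lambda$ be efficiently computable and let $s\in\mathbb Z_q^\lambda$ be uniform. Consider samples $(x,s\cdot x+e)$, with $x$ uniform and $e$ a rounded Gaussian of standard deviation $\sqrt\lambda$. They cannot be distinguished from uniform samples with constant advantage in time $2^{\sqrt\lambda}$. See (Peikert et al., 2017) for the link with worst-case lattice problems for arbitrary moduli.

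**(H3)** *Noisy linear equations.* Let $p$ be prime, and consider samples $(x,s\cdot x+e)$ over $\mathbb F_p^n$, where $e$ is uniform with probability $1/(4p)$ and zero otherwise. For no $\gamma>0$ can they be distinguished from uniform samples with constant advantage in time $2^{O(n^{1-\gamma})}$. The algorithm of (Blum et al., 2003) takes time $2^{O(n/\log n)}$.

### 2.3 Few Subpowers and Counting

**Definition 1 (Few subpowers)** *$\mathcal B$ has few subpowers if there are at most $2^{n^{O(1)}}$ definable relations of arity $n$.*

**Definition 2 (Counting)** *$\mathcal B$ counts modulo the prime $p$ if there is a map $\pi$ from some $D\subseteq A$ onto an abelian group of order divisible by $p$, such that $\{(x,y,z)\in D^3:\pi(x)+\pi(y)=\pi(z)\}$ is definable.*

**Lemma 1 ((Berman et al., 2010), (Kearnes and Szendrei, 2012))** *$\mathcal B$ has few subpowers if and only if, for some $\ell\ge2$, $A$ has an operation $P$ of arity $3+\ell$ with*
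$$P(y,x,x;\,z,y,\dots,y)=y,\tag{1}$$
$$P(x,x,y;\,y,\dots,y,z,y,\dots,y)=y,\tag{2}$$
*where in (2) $z$ occupies any of the places $2,\dots,\ell$ after the semicolon. In that case $A$ generates a congruence modular variety.*

When $\mathcal B$ has few subpowers we fix $P$ and $\ell$, and put $m(x,y,z)=P(x,y,z;z,\dots,z)$. Thus $m(x,x,z)=z$. We also need the following standard observation.

**Lemma 2** *Let $S$ be an idempotent algebra satisfying (1) and (2). Let $+:S^2\to S$ be a homomorphism with a two-sided unit $0$. Then $(S,+)$ is an abelian group and $m(x,y,z)=x-y+z$.*

**Proof** Every operation is additive. By (1) and (2), $P$ vanishes when all its arguments except one of the last $\ell$ are $0$. So $P$ does not depend on its last $\ell$ arguments, and (1) gives $m(y,x,x)=y$. By additivity, $m(x,0,z)$ equals both $x+z$ and $z+x$, and
$$(x+y)+z=m(x+y,0,z)=m(x,0,0)+m(y,0,z)=x+(y+z).$$
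Finally $m(0,y,0)+y=m(0,y,y)=0$, and $m(x,y,z)=m(x,0,z)+m(0,y,0)$. □

## 3 A STRUCTURE RESULT FOR FUNCTION-FREE HORN CLAUSES

In this section $\mathcal B$ has few subpowers.

A function from a product of finite sets to $\mathbb F_p$ has *degree* at most $d$ if it is a sum of functions of at most $d$ coordinates each. Equivalently, it is a linear form in the vector $v_d(x)$ which lists the indicators of all conditions $x_I=b$ with $|I|\le d$. On $A^n$ this vector has at most $(n|A|+1)^d$ entries.

The degree of a product is at most the sum of the degrees. Composing with a coordinatewise map does not increase degree. Any function of $\mathbb F_p$-valued functions of degrees $d_1,\dots,d_r$ has degree at most $(p-1)\sum d_i$.

**Definition 3** *A subalgebra $R\subseteq A^n$ is* local *if membership in it depends on at most $\ell$ coordinates. It is* critical at $a$ *if membership depends only on a set $I$ of more than $\ell$ coordinates such that:*

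- *the projection of $R$ on $I$ is maximal among the subalgebras of $A^I$ omitting $a_I$;*
- *for each $i\in I$, some tuple $a^i\in R$ differs from $a$ only at $i$.*

Any subalgebra omitting $a$ can be *enlarged at $a$* to one which still omits $a$ and is local or critical at $a$. To see this, take a minimal $I$ on which its projection omits $a_I$, and extend that projection to a maximal subalgebra omitting $a_I$. The minimality of $I$ supplies the tuples $a^i$.

**Theorem 1** *There is a constant $d\ge\ell$, depending only on $\mathcal B$, with the following property. If $R$ is critical at $a$, there are a prime $p$ modulo which $\mathcal B$ counts and a function $F:A^n\to\mathbb F_p$ of degree at most $d$ which vanishes on $R$ but not at $a$.*

*Hence every definable relation is the solution set of constraints on at most $\ell$ coordinates and of equations of degree at most $d$ modulo such primes.*

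Our proof starts from the critical relations of (Kearnes and Szendrei, 2012). It then localises to the range of a minimal idempotent map, as in tame congruence theory (Hobby and McKenzie, 1988). What remains of $R$ turns out to be an orbit of a $p$-group, so we first describe such orbits. The degree estimate below is the familiar one for programs over $p$-groups (Barrington et al., 1990).

Call a permutation of $\mathbb F_p^h$ *triangular* if it adds to each digit a function of the preceding digits.

**Lemma 3** *Let a finite group $G$ act on $(\mathbb F_p^h)^n$ by triangular permutations of each coordinate. Then every orbit is the common zero set of functions whose degree is bounded in terms of $p$ and $h$.*

**Proof** Let *layer $j$* of a point be the vector $x^{[j]}\in\mathbb F_p^n$ of its $j$-th digits. Fix $u$ in the orbit, and let $G_j$ be the stabiliser of the first $j-1$ layers of $u$. On points sharing those layers, $G_j$ acts on layer $j$ by translations. This gives a homomorphism $G_j\to\mathbb F_p^n$ with kernel $G_{j+1}$. Choose elements $g_{ji}\in G_j$ whose translations $w_{ji}$ form a basis of the image. For parameters $t_{ji}\in\{0,\dots,p-1\}$, put
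$$\Phi(t)=\Big(\prod_i g_{1i}^{t_{1i}}\Big)\cdots\Big(\prod_i g_{hi}^{t_{hi}}\Big)u .$$
The $j$-th product runs through coset representatives of $G_{j+1}$ in $G_j$, so the image of $\Phi$ is the orbit.

As the factors are applied in turn, each adds to a $j$-th digit a function of one parameter and of the $j-1$ preceding digits. By induction, $j$-th digits have degree at most $1+(p-1)(1+\dots+p^{j-2})=p^{j-1}$ in $t$ at every stage. Triangularity also gives
$$\Phi(t)^{[j]}=\sum_i t_{ji}w_{ji}+\Phi(t_1,\dots,t_{j-1},0,\dots,0)^{[j]},$$
where $t_j=(t_{ji})_i$.

Let $\Lambda_j$ be a linear left inverse of $t_j\mapsto\sum_i t_{ji}w_{ji}$. Define $\Psi(x)=t$ recursively by
$$t_j=\Lambda_j\big(x^{[j]}-\Phi(t_1,\dots,t_{j-1},0,\dots,0)^{[j]}\big).$$
The recursion has $h$ steps, so $\Psi$ has degree bounded in terms of $p$ and $h$. Since $\Psi\Phi$ is the identity, the orbit is defined by the equations $\Phi(\Psi(x))=x$. □

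**Proof of Theorem 1** We discard the coordinates outside $I$. So $n>\ell$, and $R$ is maximal among the subalgebras omitting $a$. Let $b_i$ be the $i$-th entry of $a^i$. Call two values *linked at $i$* if they are the $i$-th entries of two tuples of $R$ which agree elsewhere.

**(P1.1)** *Replacing the $i$-th entry of a tuple of $R$ by a value linked to it gives a tuple of $R$.*

Take $i=1$. The tuples so obtained form a subalgebra containing $R$, so it suffices to show that $a=(a_1,\bar a)$ is not among them. If it were, $R$ would contain tuples $(a_1,w)$, $(c,w)$ and $(c,\bar a)$. Using (1) in the first coordinate and (2) in the others, we would get
$$a=P\big((a_1,w),(c,w),(c,\bar a);\,a^1,\dots,a^\ell\big)\in R,$$
a contradiction.

Linkage at $i$ is therefore a congruence on the $i$-th projection of $R$. Let $A_i$ be the quotient, and replace $R$ and $a$ by their images in $\Omega=\prod A_i$. By (P1.1), $R$ is still maximal omitting $a$, and now:

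$(*)$ *two tuples of $R$ which agree outside one coordinate are equal.*

A separating function on $\Omega$ pulls back to $A^n$ along coordinatewise maps, so we may work in $\Omega$. We write $0=a_1$ and $1=b_1$. These two elements are distinct.

**(P1.2)** $m(1,0,0)=1$.

The tuple $P(a^1,a^2,a^2;a^2,a^3,\dots,a^{\ell+1})$ lies in $R$. Its first entry is $m(1,0,0)$, and by (1) and (2) its other entries are those of $a$. By $(*)$ it equals $a^1$.

**(P1.3)** *$S=\langle0,1\rangle\subseteq A_1$ is an abelian group with zero $0$, on which $m(x,y,z)=x-y+z$. Moreover $\mathcal B$ counts modulo every prime dividing $|S|$.*

For $i\ne j$, $(*)$ shows that $\langle a^i,a^j\rangle$ gives the graph of an isomorphism $\iota_{ij}:\langle a_i,b_i\rangle\to\langle a_j,b_j\rangle$, with $a_i\mapsto b_j$ and $b_i\mapsto a_j$. Put $\beta=\iota_{13}$ and $\alpha=\iota_{32}\iota_{13}$. Consider the subalgebra of $S^3$ formed by the triples $(x,y,z)$ with
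$$(x,\alpha(y),\beta(z),a_4,\dots,a_n)\in R.\tag{3}$$
It contains $(1,0,1)$, $(0,1,1)$ and $(0,0,0)$. Its projection on the first two places also contains $m((1,0),(0,0),(0,1))=(1,1)$, and hence all of $S^2$, by idempotence.

By $(*)$ this subalgebra is the graph of a homomorphism $z=x+y$. The laws $x+0=x=0+x$ hold for the generators $0$ and $1$, hence on $S$. So Lemma 2 applies. The preimage of the graph in $A^3$ is a subalgebra, and is therefore definable.

We now localise. An *$R$-map* is a map $f(x)=t(x,r^1,\dots,r^j)$ of $\Omega$, where $t$ is an operation and $r^1,\dots,r^j\in R$. Such maps act coordinatewise, say $f=(f_1,\dots,f_n)$. They preserve $R$ and are closed under composition. By the maximality of $R$, every point outside $R$ is sent to $a$ by some $R$-map.

Among the $R$-maps fixing $a$, choose $e$ with range $U=e(\Omega)$ of least size. Replacing $e$ by a power, we may assume $e\circ e=e$. By $(*)$, $e$ fixes every $a^i$.

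**(P1.4)** *An $R$-map $f$ with $f(U)\subseteq U$ permutes $U$ if and only if $f_1(0)\ne f_1(1)$. Also, $e_1$ fixes every multiple of $1$ in $S$.*

If $f_1(0)=f_1(1)$, then $f(a)=f(a^1)$. Otherwise $f(a)\notin R$, by $(*)$. Then $gfe$ fixes $a$ for some $R$-map $g$, and the minimality of $|U|$ forces $f$ to be injective on $U$.

For the second claim, suppose $e_1$ fixes $x\in S$. Apply $e$ and $(*)$ to the tuple (3) for $(x,1,x+1)$: this shows that $e_3$ fixes $\beta(x+1)$. The tuple for $(x+1,0,x+1)$ then shows that $e_1$ fixes $x+1$.

Let $W=\{r\in R\cap U:r_1=0\}$. It contains $a^2$ and $a^3$. Let $\mathcal M$ be the monoid of $R$-maps $f$ with $f(U)\subseteq U$ and $f_1(0)=0$. Its members send $W$ into $W$. Call $f\in\mathcal M$ *singular* if $f_1(1)=0$. By (P1.4), the singular maps form a two-sided ideal, and all other members of $\mathcal M$ permute $W$. Let $G$ be the group of permutations of $W$ induced by the $f\in\mathcal M$ with $f_1(1)=1$.

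Write $[x,y,z]=e(m(x,y,z))$. The monoid $\mathcal M$ contains the constant maps into $W$, and is closed under pointwise application of this bracket. For $r,s\in W$, the map $\tau_{rs}(x)=[x,r,s]$ belongs to $G$, by (P1.2), and sends $r$ to $s$. So $G$ is transitive on $W$.

For $x,y\in W$, write $x\equiv_j y$ if every product of $j$ singular maps takes the same value at $x$ and $y$. Thus $\equiv_0$ is equality. Each $\equiv_j$ is preserved by $\mathcal M$. Since $W$ is finite, non singular maps also preserve its negation. Singular maps send $\equiv_{j+1}$ into $\equiv_j$.

**(P1.5)** *For large $j$, all points of $W$ are $\equiv_j$-equivalent.*

Let $f$ be singular and $s\in W$. The map $x\mapsto[x,f(x),s]$ is non singular by (P1.2), and it sends every fixed point of $f$ to $s$. So $f$ has at most one fixed point in $W$. In particular, a singular $f$ with $f\circ f=f$ is constant on $W$. In a finite semigroup, every long enough product can be rewritten to contain an idempotent factor. So long products of singular maps are constant on $W$.

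**(P1.6)** *If $g\in G$ fixes $s$ and $y\equiv_{j+1}s$, then $g(y)\equiv_j y$.*

The map $f(x)=[g(x),x,s]$ is singular and fixes $s$. So $\tau_{ys}(g(y))=f(y)\equiv_j s=\tau_{ys}(y)$, and we cancel $\tau_{ys}$.

**(P1.7)** *The order of $1$ in $S$ is a prime $p$, and $G$ is a $p$-group.*

Since $|W|\ge2$, $G$ is nontrivial. Let $g$ be any element of prime order $p$. By (P1.5) there is a largest $j$ such that $r=g(s)\not\equiv_j s$ for some $s$. Then $g$ preserves every $\equiv_{j+1}$-class. Put $\tau=\tau_{sr}$. By (P1.6) applied to $\tau^{-1}g$, we have $g(y)\equiv_j\tau(y)$ whenever $y\equiv_{j+1}s$. By induction $g^i(s)\equiv_j\tau^i(s)$, so $\tau^p(s)\equiv_j s$.

Define members of $\mathcal M$ by $\sigma_0(x)=s$ and $\sigma_{i+1}(x)=[\sigma_i(x),s,x]$. Then $\sigma_p(r)=\tau^p(s)\equiv_j s=\sigma_p(s)$, although $r\not\equiv_j s$. So $\sigma_p$ is singular. But by (P1.3) and (P1.4), the first component of $\sigma_i$ sends $1$ to $i\cdot1$. Hence $p\cdot1=0$, and $p$ is the order of $1$. All elements of prime order in $G$ thus have the same order, and Cauchy's theorem gives the claim.

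We can now conclude. Let $W_i$ be the $i$-th projection of $W$, which contains $a_i$. The $p$-group $G$ acts transitively on $W_i$, so $|W_i|$ is a power of $p$. The triangular permutations form a Sylow $p$-subgroup of the symmetric group on $\mathbb F_p^h$. So we may label each $W_i$ by strings of digits in such a way that $G$ acts triangularly. We pad these strings with fixed digits to a common length $h\le\log_2|A|$.

Since $W$ is an orbit and $a\notin W$, Lemma 3 gives a function $F_0$ of bounded degree which vanishes on $W$ but not at $a$. Extend it to $\Omega$ along coordinatewise retractions $A_i\to W_i$, and put
$$F(x)=\mathbf 1[x_1=0]\cdot F_0(e(x)).$$
If $x\in R$ and $x_1=0$, then $e(x)\in W$. So $F$ vanishes on $R$, while $F(a)=F_0(a)\ne0$. By (P1.3), $\mathcal B$ counts modulo $p$. □

We call $p$ the *prime* of $R$ at $a$, and the coordinate numbered 1 above the *pivot*. Linkage makes sense for any subalgebra $R\subseteq A^n$. Let $ht(R)$ be the maximum, over all coordinates $i$, of the number of classes of the equivalence on $A$ generated by linkage at $i$. Then $1\le ht(R)\le|A|$, and enlarging $R$ does not increase $ht(R)$. We record some by-products of the proof.

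**Lemma 4** *Let $R$ be critical at $a$ with prime $p$, and let $R^*=\langle R\cup\{a\}\rangle$. There are homomorphisms $\rho,\varphi$ from $R^*$ to an algebra of size at most $|A|$, with $\rho$ depending only on the pivot, such that:*

1. *a point $x\in R^*$ lies in $R$ if and only if $\varphi(x)=\rho(x)$;*
2. *$\rho(a)$ and $\varphi(a)$ generate an abelian group with zero $\rho(a)$, on which $m(x,y,z)=x-y+z$ and in which $\varphi(a)$ has order $p$;*
3. *$m(\varphi(x),\rho(x),\rho(x))=\varphi(x)$ for all $x\in R^*$.*

*Moreover $ht(R^*)<ht(R)$.*

**Proof** Each $x\in R^*$ is $g(a)$ for an $R$-map $g$, and $g(a^i)\in R$ agrees with $x$ outside $i$. Let $\rho(x)$ and $\varphi(x)$ be the first entries of $x$ and of $g(a^1)$, taken in $A_1$. By $(*)$, $\varphi$ is a well defined homomorphism and item 1 holds. Item 2 is (P1.3) with (P1.7). Item 3 is the computation (P1.2), applied to the tuples $g(a^i)$.

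For $i\in I$, the values $a_i$ and $b_i$ are inequivalent in $R$, by (P1.1), but linked in $R^*$. Coordinates outside $I$ have a single class. So the maximum decreases. □

## 4 CONSEQUENCES ON THE LEARNABILITY OF k HORN CLAUSES

When $\mathcal B$ does not have few subpowers, we use the following known result.

**Theorem 2 (from (Chen and Valeriote, 2019), (Barto, 2018))** *Under (H1), if $\mathcal B$ does not have few subpowers, then 1-HORN$(\mathcal B)$ is not PAC-learnable, even with membership queries.*

### 4.1 Random examples

**Theorem 3** *Let $\mathcal B$ have few subpowers.*

1. *If $\mathcal B$ counts modulo at most one prime, then $k$-HORN$(\mathcal B)$ is PAC-learnable for every $k$.*
2. *Otherwise, under (H2), it is not PAC-learnable for any $k\ge3$.*

**Proof** For item 1, let $p$ be the prime, or any prime if there is none. Let $T=R_1\cup\dots\cup R_k$ be the target, and let $a\notin T$. Theorem 1 separates $a$ from each $R_j$ by a function of degree at most $d$. All these functions can be taken over $\mathbb F_p$, since a local constraint can be expressed over any field. Their product vanishes on $T$ but not at $a$. So $v_{dk}(a)$ lies outside the $\mathbb F_p$-span of $v_{dk}(T)$.

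The learner accepts $x$ when $v_{dk}(x)$ lies in the span of the vectors of the positive examples, as in the closure algorithm of (Helmbold et al., 1992). This hypothesis is consistent with the sample, and is described by at most $(n|A|+1)^{dk}$ examples. Occam's razor (Blumer et al., 1987) gives the result.

For item 2 we follow the plan of learning a decryption function (Klivans and Sherstov, 2009), after a subexponential expansion of the examples, as in (Vardi, 2026). The saving from two moduli is that of (Barrington et al., 1994).

**(P3.1)** *If $Q$ is a power of $p$, then every $\mathbb F_p$-valued function of a linear form $\sum c_iy_i$ over $\mathbb Z_Q$ has degree less than $Q$ in $y$.*

In the ring $\mathbb F_p[Z]/(Z^Q)$ we have $(1+Z)^Q=1$, and the powers $(1+Z)^w$ with $w\in\mathbb Z_Q$ form a basis. So the function is a linear functional of $\prod_i(1+Z)^{c_iy_i}$. Each factor has the form $1+Zg_i(y_i)$. When the product is expanded, every term involving $Q$ or more of the $g_i$ vanishes.

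Let $\mathcal B$ count modulo $p_1\ne p_2$. Let $q_i$ be the least power of $p_i$ above $\lambda^{0.4}$, and let $q=q_1q_2$. Given a sample $(x,y)$ as in (H2), choose a random label. Put $y'=y$ for a positive label, and $y'=y+\lfloor q/2\rfloor$ for a negative one. Let $w=y'-s\cdot x$.

Choose integers with $u_1q_2-u_2q_1=1$, and set $\theta_i=u_iw/q_i \bmod 1$. Then $w/q=\theta_1-\theta_2 \bmod 1$, and $\theta_i$ depends only on $w \bmod q_i$. Writing $\|\cdot\|$ for the distance to the nearest integer, consider for $j=0,1,2$ the condition
$$C_j:\qquad\|\theta_1-j/3\|\le\tfrac16\quad\text{and}\quad\|\theta_2-j/3\|\le\tfrac16+\tfrac1{20}.$$
If $\|w/q\|\le1/20$, some $C_j$ holds. If some $C_j$ holds, then $\|w/q\|<2/5$. So for large $\lambda$, whenever $|e|\le q/20$, the label is $C_0\vee C_1\vee C_2$.

By (P3.1), the condition on $\theta_i$ is a linear equation over $\mathbb F_{p_i}$ in the bits of $v_{q_i}((x,y')\bmod q_i)$. Take $\pi$ from Definition 2 for $p_i$. Encode the bits 0 and 1 by constants which $\pi$ sends to zero and to an element of order $p_i$. The equation then becomes a chain of additions, which is a clause body of linear size. Concatenating the two encoded vectors makes each $C_j$ a single clause. The arity and the size of the resulting program are $2^{O(\lambda^{0.4}\log\lambda)}$.

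Run a supposed learner on these examples with $\epsilon=\delta=1/10$, stopping it at its time bound, and test it on one more example. This takes time $2^{O(\lambda^{0.4}\log\lambda)}$. An error $e$ exceeds $q/20$ in absolute value with probability $2^{-\Omega(\lambda^{0.6})}$, so with probability $1-o(1)$ none does. The prediction is therefore correct with probability at least $0.8-o(1)$. On uniform samples it is correct with probability $1/2$. This contradicts (H2). □

### 4.2 Membership queries

Equations modulo different primes cannot be multiplied, which is why the preceding algorithm needs a single prime. We now show that queries remove this obstacle.

**Theorem 4** *If $\mathcal B$ has few subpowers, then $k$-HORN$(\mathcal B)$ is PAC-learnable with membership queries for every $k$.*

Let $\Pi$ be the set of primes at most $|A|^\ell$. Let $cl_\Delta(X)$ be the set of points $y$ such that, for every $p\in\Pi$, each $\mathbb F_p$-valued function of degree at most $\Delta$ vanishing on $X$ vanishes at $y$. By Theorem 1, $cl_\Delta(X)\subseteq\langle X\rangle$ when $\Delta\ge d$. The next lemma is in the spirit of Neumann's theorem on covering a group by cosets (Neumann, 1954).

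**Lemma 5** *There are bounded $c$ and $\Delta$ with the following property. Let $T$ be a union of $k$ subalgebras of $A^n$. If $\langle Y\rangle\subseteq T$ for every $Y\subseteq X$ with $|Y|\le c$, then $cl_\Delta(X)\subseteq T$.*

**Proof** A *pair* of degree $\Delta$ is a couple $(X,y)$ with $y\in cl_\Delta(X)$. In particular $X$ is nonempty. We transform pairs by two kinds of moves.

- *Conditioning on $i$* replaces $X$ by $\{x\in X:x_i=y_i\}$. It lowers the degree by at most one.
- *Substitution* replaces $(X,y)$ by $(f(X),f(y))$, where $f(x)=t(w_1,\dots,w_r,x)$. Here $t$ is an operation, $r$ is bounded, and the $w_i$ come from the current or earlier sets $X$. It keeps the degree, since $f$ acts coordinatewise.

After boundedly many moves, each point of the current set is generated by boundedly many original points. We show that, if $y\notin T$, boundedly many moves lead to a set disjoint from $T$. The bound will not depend on $\Delta$, and we only use pairs as having degree $dk$. The lemma then follows on taking $\Delta$ to be $dk$ plus the bound.

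**(P4.1)** *Let $(X,y)$ be a pair with $y$ outside subalgebras $R_1,\dots,R_k$. Let $\psi$ be a homomorphism on $\langle X\rangle$ with at most $|A|^\ell$ values. Then boundedly many moves give a pair $(X',y')$ with $y'$ outside every $R_j$ and $\psi$ constant on $\langle X'\rangle$.*

It suffices to shrink the image of $\psi$ and repeat. So we may compose $\psi$ with a quotient map and assume that its image $K$ is simple. We use a standard fact about congruence modular varieties (Freese and McKenzie, 1987, chapters 5 and 10): a homomorphism from a subalgebra of a finite product onto a simple algebra either factors through one coordinate or has an affine image. In the first case we condition on that coordinate.

In the second case $K$ has an addition as in Lemma 2. Being simple, it has prime exponent $p\in\Pi$. Choose a positive integer $\nu$ which is $1$ modulo $p$ and $0$ modulo the other primes of $\Pi$. Put $u_0(x,z)=z$ and $u_{i+1}(x,z)=m(u_i(x,z),z,x)$. Let $t(x,z)$ be the $|A|!$-th iterate of $x\mapsto u_\nu(x,z)$. Then
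$$t(t(x,z),z)=t(x,z).$$
Wherever $m(x,y,z)=x-y+z$, we have $t(x,z)=z+\nu^{|A|!}(x-z)$. In particular $t(x,z)=x$ on $K$.

Enlarge each $R_j$ at $y$. Condition on all the pivots, and on the coordinates of the local $R_j$. For each critical $R_j$ with prime $p$, take $F_j$ from Theorem 1. The product of the functions $x\mapsto F_j(t(x,y))$ has degree at most $dk$ and is nonzero at $y$. So it is nonzero at some $x\in X$. We substitute $z\mapsto t(x,z)$, which makes $\psi$ constant.

It remains to check $y'=t(x,y)$. It avoids the local $R_j$ by the conditioning, and those of prime $p$ by the choice of $x$. Suppose it lies in a critical $R_j$ of another prime, and use the notation of Lemma 4. Since $y'$ agrees with $y$ at the pivot, $\varphi(y')=\rho(y)=0$. But $y'=t(y',y)$ gives $\varphi(y')=t(0,\varphi(y))=\varphi(y)\ne0$. This contradiction proves (P4.1).

**(P4.2)** *If $(X,y)$ is a pair with $y$ outside $R_1,\dots,R_k$, then boundedly many moves give a set disjoint from every $R_j$.*

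We use induction on $\sum_j ht(R_j)\le k|A|$, the empty family being trivial. Enlarge each $R_j$ at $y$ and condition as above. Moves starting from a pair stay inside the subalgebra it generates. So an $R_j$ disjoint from that subalgebra may be dropped, and the induction applies. This disposes of local $R_j$, and we assume that all are critical at $y$.

Put $R_j^*=\langle R_j\cup\{y\}\rangle$. Call a point *free* if it lies in no $R_j$. If we reach a pair whose point is free and outside some $R_j^*$, we replace $R_j$ by $R_j^*$ and finish by induction, using Lemma 4. We call this an *escape*.

Let $N=(2k)^k$. Starting from $(X_0,y_0)=(X,y)$, we build pairs $(X_b,y_b)$ for $b=1,\dots,N$, with $y_b$ free and the subalgebras $H_b=\langle X_b\rangle$ decreasing.

- *Case 1: $H_{b-1}\subseteq R_1^*$.* Apply (P4.1) to the homomorphism $(\rho,\varphi)$ of $R_1$. The resulting subalgebra contains a free point, and $(\rho,\varphi)$ is constant on it. So it is disjoint from $R_1$, and we finish by induction.
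- *Case 2: otherwise.* Choose a maximal proper subalgebra $M$ of $H_{b-1}$ containing $H_{b-1}\cap R_1^*$, and a point $w_b\in X_{b-1}\setminus M$. Enlarge $M$ at $w_b$ to $Q$. By maximality, $H_{b-1}\subseteq\langle Q\cup\{w_b\}\rangle$. Let $\psi_b$ be the projection on the coordinates of $Q$ if $Q$ is local, and its homomorphism $(\rho,\varphi)$ if it is critical. By (P4.1) we obtain $(X_b,y_b)$ with $\psi_b$ constant on $H_b$.

Suppose Case 2 occurs $N$ times, and put $z=y_N$. Call $x$ a *$b$-witness* if $x\in H_{b-1}$ and $\psi_b(x)=\psi_b(w_b)$. A witness lies outside the corresponding $Q$, and hence outside $R_1^*$. If $x$ is a $b$-witness and $x'$ a $b'$-witness with $b'>b$, then $x'$ and $z$ both lie in $H_b$. So $\psi_b(x')=\psi_b(z)$, and $m(z,x',x)$ is again a $b$-witness.

Unless we have already escaped, $z$ lies in every $R_j^*$. Let $E_j\subseteq R_j^*$ be the fibre through $z$ of the homomorphism $(\rho,\varphi)$ of $R_j$. It is a subalgebra disjoint from $R_j$. All points of $H_0$ agree at the pivots, so items 1 and 3 of Lemma 4 give
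$$m(z,x',x)\in E_j\qquad\text{for all }x,x'\in R_j\cap H_0 .$$

Start with the list of witnesses $w_1,\dots,w_N$. While the list contains no free point, keep a fraction at least $1/k$ of it lying in a common $R_j$. Then form a new list from the points $m(z,x',x)$, where $x$ is a kept point and $x'$ is the next one kept.

The new list again consists of witnesses with increasing indices. It lies in $E_j$, and in every $E_i$ which contained the old list. So no index $j$ is used twice, and after $k$ rounds every point would be free. After $i\le k$ rounds, at least $(2k)^{k-i}$ points remain. We therefore find a free witness. It has the form $t(w_1,\dots,w_N,z)$, so one substitution applied to $(X_N,z)$ gives an escape. □

**Proof of Theorem 4** Let $T$ be the target, and take $c$ and $\Delta$ from Lemma 5. Draw a sample. Call a $c$-tuple of positive examples *bad* if it generates a point outside $T$. There are boundedly many $c$-ary operations, so boundedly many queries decide this. Call a set of positive examples *good* if no bad tuple has all its entries in it. Singletons are good, and the positive examples are covered by $k$ good sets, one for each clause.

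The following step adapts an idea from approximate graph colouring (Wigderson, 1983).

**(P4.3)** *For each $j\le k$ there is a $\gamma_j>0$ such that, if a set $V$ of $N$ examples is covered by $j$ good sets, a good subset of size $\Omega(N^{\gamma_j})$ can be found in expected polynomial time.*

This is clear for $j=1$ and for bounded $N$. Otherwise put $\eta=N^{-1/2}$. Suppose first that at most a fraction $\eta$ of $V^c$ is bad. Take a random subset of size $\lfloor(2\eta)^{-1/c}\rfloor\ge c$. With probability at least $1/2$ it contains no bad tuple with distinct entries, and it is then good.

Suppose next that the fraction exceeds $\eta$. Call $(v_1,\dots,v_i)$ *heavy* if more than a fraction $\eta/2^i$ of its extensions to $V^c$ are bad. The empty tuple is heavy. If an $i$-tuple with $i<c$ is heavy, then by averaging the set $V'$ of points which extend it to a heavy $(i+1)$-tuple has size at least $\eta N/2^c$.

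Fix one of the $j$ good sets, and take a longest heavy tuple with entries in it. Its length is less than $c$, and its set $V'$ misses that good set. So $V'$ has at least $\sqrt N/2^c$ points and is covered by $j-1$ good sets. We recurse on all the polynomially many candidates $V'$, and keep the largest set returned which is good. This proves (P4.3).

By repeated use of (P4.3), we cover the positive examples of a sample of size $L$ with $O(L^{1-\gamma})$ good sets $X$, for a fixed $0<\gamma<1$. Our hypothesis is the union of the sets $cl_\Delta(X)$. It contains all the positive examples, and by Lemma 5 it is contained in $T$. Each $cl_\Delta(X)$ is described by one basis for each prime of $\Pi$, and is evaluated by linear algebra. The hypothesis is thus consistent and has a description of $L^{1-\gamma}n^{O(1)}$ bits, so Occam's razor applies. □

### 4.3 Robust learning

**Theorem 5** *If $\mathcal B$ has few subpowers and counts modulo no prime, then $k$-HORN$(\mathcal B)$ has a subexponential robust learner for every $k$. Otherwise, under (H3), it has none for any $k\ge1$.*

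**Proof** If there is no prime, Theorem 1 shows that every definable relation is an intersection of local ones. A program is then a CNF of width $w=k\ell$ in the $n|A|$ Boolean variables $\mathbf 1[x_i=b]$. Such a CNF is approximated pointwise, within any fixed error, by a real polynomial of degree $O(n^{w/(w+1)})$ (Sherstov, 2020). Polynomial regression (Kalai et al., 2008) robustly learns any class with such approximations of degree $r$ in time $n^{O(r)}$. This gives the positive part.

If $\mathcal B$ does not have few subpowers, there are $2^{2^{\Omega(n)}}$ definable relations (Berman et al., 2010). By Sauer's lemma the VC dimension is $2^{\Omega(n)}$, and so is the number of examples required.

Finally, let $\mathcal B$ count modulo $p$. Encode a sample $(x,y)$ from (H3) using the multiples of an element of order $p$, and label it positive when $y=0$. In the noisy case, the clause expressing $s\cdot x=0$ has error at most $1/(4p)$. In the uniform case, every hypothesis has error at least $1/p$. A robust learner with $\epsilon=1/(4p)$ distinguishes the two. □

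**Remark** Theorems 2 to 5 give every entry of the table in section 1. None of the algorithms has a running time that depends on the length of the target clauses, and none requires determinacy, bounded depth or bounded locality.

## 5 CONCLUDING REMARKS

Over a finite background, two algebraic properties decide the learnability of Horn clause programs. Few subpowers suffices when queries are available. Learning from random examples tolerates counting modulo one prime, and subexponential robust learning tolerates no counting. We end with two limits of these results.

First, one case is not settled: exactly two clauses, random examples only, and a background with few subpowers that counts modulo several primes. After a quadratic expansion of the examples, two clauses can express that $(s\cdot x \bmod 2)+(s\cdot x\bmod 3)$ is even. This is a candidate weak pseudorandom function of (Boneh et al., 2018). Their conjecture therefore extends Theorem 3 to $k=2$ for backgrounds counting modulo 2 and 3. We have no proof of this from (H2).

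Second, the exponents of our algorithms depend on the background and on $k$, and those given by Lemma 5 are very large. Determining their true growth would show how far the positive results can be used in practice.
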